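# How the Bottom-Up Approach Can Collapse with Many Hypotheses, and How to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

The bottom-up (BU) approach of Karmakar, Heller and Rosset builds a closed testing procedure one intersection size at a time, guided by a power objective. We ask what this recursion does as the number $K$ of hypotheses grows, for independent one-sided normal tests and the recommended two-group objective with fixed parameters. We answer for exact thresholds at sufficiently small levels $\alpha$, and for simulated thresholds at every $\alpha\le1/2$, provided the number of draws grows faster than logarithmically and at most exponentially in the intersection size.

In these cases the thresholds are zero except in short bursts, which start at sizes satisfying $\log n_{j+1}\sim\kappa n_j^2$ for an explicit $\kappa$. After each burst BU overtakes Bonferroni's procedure by a constant factor. Its power then becomes exponentially small in $K$, even under the model it was designed for. The values of $K$ at which it retains a fixed fraction of Bonferroni's power have logarithmic density zero.

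We also give an anchored version of BU. With exact thresholds, it controls the family-wise error rate and makes every rejection that Hommel's procedure makes. Under the design model, with $\alpha\le1/4$ and non-null probability at most $3/4$, its relative power gain over Hommel's procedure does not vanish as $K\to\infty$.

## 1 Introduction

When $K$ hypotheses are tested with strong control of the family-wise error rate (FWER), a natural way to choose among valid procedures is to maximize the expected number of true discoveries under a working model. Rosset et al. (2022) characterized the solutions of such problems. Dubey and Huo (2026) compute them for the average power objective, with applications to as many as 21 hypotheses. These solutions need not be monotone in the $p$-values.

Karmakar, Heller and Rosset (2025), henceforth KHR, proposed a monotone alternative based on closed testing (Marcus et al., 1976). Their bottom-up (BU) approach designs the local tests in order of increasing size. Each test is optimal for a projected power objective, given the smaller tests. They recommend the objective $\Pi_{mix}$, which comes from the two-group model of Efron et al. (2001), and report substantial gains over the procedure of Hommel (1988) for $K=5$ and $K=10$. They also show that BU can be suboptimal, but in their example, which has $K=3$ and another objective, the loss in true positive rate is about $2\times10^{-5}$.

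Closed tests based on sums, such as Fisher's combination, are known to have poor power for individual hypotheses in large families (Henning and Westfall, 2015). The usual remedy is consonance: rejections that cannot lead to an individual discovery are removed, and the saved level is spent elsewhere (Romano et al., 2011; Zehetmayer et al., 2024). BU is consonant and is optimized for individual discoveries at every step, so one might expect it to scale well. To our knowledge, its behavior for large $K$ has not been studied.

In this work we determine that behavior for normal means. In §2 we state a regularity condition on the thresholds, and verify it for simulated thresholds with suitably many draws and for exact thresholds at small $\alpha$. Our main results, in §3, show that under this condition BU repeatedly collapses and recovers, and give the locations and heights of the recoveries. In §4 we modify the recursion so that it never falls below Hommel's procedure. We discuss limitations in §5. Proofs are in §S1.

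### 1.1 The BU procedure: a review with focus on its thresholds

Let $\bar\Phi=1-\Phi$ and $z(u)=\Phi^{-1}(1-u)$. For a normal mean of magnitude $\mu>0$ in the direction tested, the one-sided $p$-value has density and distribution function
$$g_\mu(u)=e^{\mu z(u)-\mu^2/2},\qquad G_\mu(u)=\bar\Phi(z(u)-\mu),\qquad 0<u<1.$$
A *design* consists of $\mu>0$ and a non-null probability $\pi\in(0,1)$. KHR use $\pi=1/2$. Put
$$\rho=\frac{\pi}{1-\pi},\qquad w=\rho g_\mu,\qquad h=1+w,\qquad \ell=\log h.$$
Up to a constant factor for each $k$, the BU scores and local tests for $\Pi_{mix}$ are
$$s_k(\mathbf p)=\sum_{i=1}^k w(p_i)\prod_{j\ne i}h(p_j)\prod_{\mathcal I\ni i,\ \mathcal I\subsetneq[k]}\phi_{|\mathcal I|}(\mathbf p_{\mathcal I}),\qquad \phi_k=\mathbb I(s_k>t_k).\tag{1}$$
The recursion starts from $t_1=w(\alpha)$, so $\phi_1(p)=\mathbb I(p<\alpha)$. With $K$ hypotheses, the decision on the $i$th is $D_i=\prod_{\mathcal I\ni i}\phi_{|\mathcal I|}(\mathbf p_{\mathcal I})$.

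Let $\mathbb P_0$ denote the law of independent uniform $p$-values. KHR specify the thresholds for $k\ge2$ in two ways.

**Exact thresholds:** $t_k=\min\{t\ge0:\mathbb P_0(s_k>t)\le\alpha\}$.

**Simulated thresholds** (their Algorithm 2): given $t_1,\dots,t_{k-1}$, draw $B_k\ge1/\alpha$ fresh uniform vectors, and let $t_k$ be the $\lceil(1-\alpha)(B_k+1)\rceil$th smallest of their scores. We allow the number of draws to depend on $k$. Error rates and power are computed conditionally on the thresholds.

We refer to the intersections of size $k$ as *layer* $k$, and call a layer *active* if $t_k>0$. An inactive layer places no restriction on the discoveries.

## 2 Problem formulation and assumptions

Throughout, the $p$-values are independent and $0<\alpha\le1/2$. Define
$$\lambda=-\log(1-\alpha),\qquad \delta=\int_0^1\ell(u)\,du>0,$$
$$Q_k=\mathbb P_0(\phi_k=1),\qquad q_k=\mathbb P_0(s_k>0),\qquad T_k=\max_{m\le k}t_m,\qquad c_k=w^{-1}(T_k)\le\alpha.$$
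Write $\mathbf p_{-i}$ for $\mathbf p$ without its $i$th entry, and $S_m(\mathbf p_{-i})$ for the sum of $\ell$ over its $m$ **largest** entries, with $S_0=0$. These sums nearly determine the decisions; see §S1.1 for the proof.

**Proposition 2.1.** *For any finite nonnegative thresholds $t_2,\dots,t_K$:*

1. *$\phi_K=\max_iD_i$, so $Q_K$ is the FWER under the complete null.*
2. *If $w(p_i)e^{S_{m-1}(\mathbf p_{-i})}>t_m$ for all $m\le K$, then $D_i=1$. In particular, every $p_i<c_K$ is rejected, and*
$$Q_K\ge1-(1-c_K)^K.\tag{2}$$
3. *If $D_i=1$ and $m\le K$, then $m\,h(p_i)e^{S_{m-1}(\mathbf p_{-i})}>t_m$. If also the $m-1$ largest entries of $\mathbf p_{-i}$ exceed $\alpha$, then $w(p_i)e^{S_{m-1}(\mathbf p_{-i})}>t_m$.*

We need two properties of the thresholds.

**Definition 1 (Regular thresholds).** A threshold sequence is *calibrated* if $\limsup_kQ_k\le\alpha$ and $Q_k\to\alpha$ along the active layers. It is *regular* if, in addition, $\limsup_kk^{-1}\log t_k>0$.

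A calibrated sequence has infinitely many active layers, since otherwise (2) gives $Q_K\to1$. The next result is proved in §S1.3.

**Proposition 2.2.** *Fix a design.*

1. *Simulated thresholds with $B_k/\log k\to\infty$ and $\log B_k=O(k)$ are almost surely regular.*
2. *There is $\alpha_0>0$, depending on the design, such that exact thresholds are regular for all $\alpha<\alpha_0$.*
3. *At any $\alpha\le1/2$, exact thresholds are regular unless $(q_k-\alpha)_+=o(e^{-Ck})$ for every $C>0$.*

### 2.1 The data model and the measure of power

We evaluate power under a two-group model with parameters $\pi'\in(0,1)$ and $\mu'>0$, which may or may not equal those of the design. Write $G=G_{\mu'}$ and $F(u)=(1-\pi')u+\pi'G(u)$. The true positive rate and its ratio to that of Bonferroni's procedure are
$$\mathrm{TPR}_K=\mathbb P(D_1=1\mid\text{hypothesis 1 is false}),\qquad R_K=\frac{\mathrm{TPR}_K}{G(\alpha/K)}.$$
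When the data follow the design, the objective $\Pi_{mix}$ equals $K\pi\,\mathrm{TPR}_K$.

The mean of $\ell$ over the largest fraction $x$ of the $p$-value distribution is
$$\psi_F(x)=\frac1x\int_0^x\ell\big(F^{-1}(1-y)\big)\,dy.$$
We write $\psi_0$ when $F$ is uniform. These functions are continuous and strictly increasing, and tend to zero as $x\to0$. Since $\psi_0(1)=\delta<\psi_F(1)$, there is a unique $x^*\in(0,1)$ with
$$\psi_F(x^*)=\delta.$$

## 3 The BU procedure with many hypotheses

We first describe the mechanism informally. Layer $n$ is calibrated on $n$ uniform $p$-values, whose likelihood factor $\prod_jh(p_j)$ is about $e^{\delta n}$. In a much larger family, the same layer is applied to the largest $p$-values, whose factor is close to one. The candidate $p$-value must then supply $e^{\delta n}$ by itself, which requires $\log(1/p_i)$ of order $n^2$. Higher layers cannot undo this restriction. They stay inactive until the family is large enough for such $p$-values to occur by chance, and then the cycle restarts.

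The following theorem makes this precise; see §S1.4 for the proof.

**Theorem 3.1.** *Fix a design, $\alpha\le1/2$ and regular thresholds. There are active layers $n_1\le r_1<n_2\le r_2<\cdots$, with no active layer strictly between $r_j$ and $n_{j+1}$, such that*
$$\frac{r_j}{n_j}\to1,\qquad \log n_{j+1}\sim\frac{\delta^2}{2\mu^2}\,n_j^2,\qquad \log T_{r_j}\sim\delta n_j,\qquad c_{r_j}\sim\frac{\lambda}{n_{j+1}}.$$
*For each $\epsilon>0$, uniformly over $(1+\epsilon)n_j\le K<n_{j+1}$,*
$$Q_K=1-(1-\alpha)^{K/n_{j+1}}+o(1).$$

In particular $n_{j+1}>e^{n_j}$ for large $j$. Only $O(\log^*M)$ bursts therefore begin below $M$, where $\log^*M$ is the number of logarithms needed to bring $M$ below one.

The same sequence governs the power; see §S1.5 for the proof.

**Theorem 3.2.** *In the setting of Theorem 3.1, fix a data model as in §2.1 and $\epsilon\in(0,1)$.*

1. *(Collapse.) There is $b>0$ such that, for large $j$ and all $K\ge(1+\epsilon)n_j/x^*$,*
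$$\mathrm{TPR}_K\le\exp\{-b\min(K,n_j^2)\}.$$
2. *(Plateau.) Uniformly over $e^{n_j}\le K\le(1-\epsilon)n_{j+1}/x^*$,*
$$\mathrm{TPR}_K\sim G(\lambda/n_{j+1}).$$
3. *(Comparison with Bonferroni.) The set of limit points of $R_K$ is exactly $[0,\lambda/(\alpha x^*)]$, and*
$$\sum_{K\le M:\ R_K\ge\epsilon}\frac1K=O(\log^*M).$$

On the plateau, BU has the power of a Šidák correction for $n_{j+1}$ hypotheses, whatever the actual value of $K$. If $K/n_j\to u\in(0,\infty)$, then $R_K\to\lambda u/\alpha$ for $u<1/x^*$, whereas $R_K$ is exponentially small for $u>1/x^*$.

For example, at $K=\lceil2n_j/x^*\rceil$ the expected number of true discoveries of BU tends to zero exponentially fast, while that of Bonferroni's procedure tends to infinity. Bonferroni's procedure is monotone and controls the FWER. Hence BU can attain an exponentially small fraction of the optimum it is meant to approximate.

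### 3.1 Does a stronger signal prevent the collapse?

In their simulations, KHR choose $\mu$ so that Bonferroni's procedure has power $0.7$ or $0.3$. This makes $\mu$ grow with $K$. The next result, proved in §S1.6, shows that BU with simulated thresholds cannot remain competitive in both settings.

**Proposition 3.3.** *Fix $\alpha\le1/2$ and $1>\beta_1>\beta_2>0$. Let $\pi=\pi'=1/2$ and $\mu=\mu'\to\infty$, and choose $K_1,K_2$ with $G_\mu(\alpha/K_i)\to\beta_i$. Use one table of simulated thresholds for both family sizes, with $B$ draws per layer, where $B\to\infty$ and $\log B=O(\mu^2)$. For every $\epsilon>0$, with probability tending to one,*
$$\mathrm{TPR}_{K_1}\le\beta_2+\epsilon\qquad\text{or}\qquad\mathrm{TPR}_{K_2}\le\epsilon.$$

### 3.2 Few hypotheses and a small level

At very small levels, a first gap in the active layers follows immediately after layer 2; see §S1.7 for the proof.

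**Proposition 3.4.** *Fix a design, a data model and $K\ge2$. With exact thresholds,*
$$\lim_{\alpha\to0}R_K=K\,F(1/2)^{K-1}.$$

If $\pi'\le1/2$, then $F(1/2)<3/4$, and this limit is below one for every $K\ge9$.

## 4 Anchoring BU at Hommel's procedure

The collapse occurs because a low layer gives up rejections that matter little to its own objective but are essential in larger families. We therefore protect a set of rejections, and optimize only over the remaining level. The term *anchoring* is borrowed from Ramdas (2026), who uses it for a different construction for false discovery rate control.

Hommel's procedure is the closure of the test of Simes (1986). For $k$ independent $p$-values this test has level $\alpha$, and rejects if the $l$th smallest is at most $l\alpha/k$ for some $l$. Let $\chi_k=1$ if Hommel's procedure, applied to $k$ given $p$-values, makes at least one individual rejection.

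**Definition 2 (Anchored BU).** Start from $\phi_1=\chi_1$. For $k\ge2$, compute $s_k$ by (1) from the smaller anchored tests, and set
$$\phi_k=\max\{\chi_k,\ \mathbb I(s_k>t_k)\},$$
where $t_k\in[0,\infty]$ is the smallest value giving $\mathbb P_0(\phi_k=1)\le\alpha$.

Goeman et al. (2019) showed that Hommel's procedure asymptotically corrects for a fraction
$$x_H=\inf_{0\le u<\alpha}\frac{1-F(u)}{1-u/\alpha}$$
of the hypotheses. Anchored BU corrects for at most a fraction $x^*$; see §S1.8 for the proof.

**Theorem 4.1.** *Fix a design and $\alpha\le1/2$.*

1. *For every $K$, anchored BU is monotone, strongly controls the FWER at level $\alpha$, and makes every rejection that Hommel's procedure makes. Given its thresholds, it can be applied in $O(K^2)$ operations.*
2. *For every data model in §2.1,*
$$\liminf_{K\to\infty}\frac{\mathrm{TPR}_K^{\rm anchored}}{\mathrm{TPR}_K^{\rm Hommel}}\ge\frac{x_H}{x^*}.$$
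3. *If the data follow the design, $\alpha\le1/4$ and $\pi\le3/4$, then $x_H/x^*>1$.*

To illustrate, take KHR's low-power design $\mu=2.05$, $\pi=1/2$, with matching data and $\alpha=0.05$. A coarse quadrature gives $x^*\approx0.62$ and $x_H\approx0.93$, so the asymptotic factor in part 2 is about $1.5$.

KHR describe the gains from earlier consonant improvements of Hommel's procedure (Gou et al., 2014; Zehetmayer et al., 2024) as typically very small. Constant-factor gains are available by estimating the number of true nulls (Finner and Gontscharuk, 2009), and Dobriban (2020) combines Simes tests with other tests on large intersections. The anchored construction obtains such a gain while keeping all of Hommel's rejections.

## 5 Summary and Discussion

With regular thresholds, BU for the two-group objective has no limiting power relative to Bonferroni's procedure. Each layer is optimal given the layers below it, but is designed for a typical sample of its own size. The closed test then applies it to the least significant part of a larger sample.

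Two questions remain open. First, we have not proved that *exact* thresholds are regular at a prescribed level such as $0.05$. By Proposition 2.2, failure would require $q_k$ to exceed $\alpha$ infinitely often, but only by superexponentially small amounts. Second, our results are asymptotic, and do not locate the first collapse for a given design at that level. They do not conflict with KHR's simulations for $K\le10$.

In practice, we suggest tabulating $Q_k$ along with the thresholds before using BU in a larger family. A run of zero thresholds with $Q_k$ well below $\alpha$ is the pattern described in Theorem 3.1. Anchoring removes this risk, although it restricts the optimization for small $K$ and we do not claim that it is optimal.

## Supplementary material

## S1 Proofs

The letter $b$ denotes a positive constant that may change between occurrences. We use the following standard facts.

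- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $n$ independent, identically distributed observations is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2n\zeta^2}$ (Massart, 1990).
- A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.
- The standard normal hazard is increasing, and at $y>0$ lies between $y$ and $y+\min(1,1/y)$.

The last fact gives $\mathbb E(Z-y\mid Z>y)\le1/y$ for standard normal $Z$. It also gives $z(au)-z(u)\to0$ as $u\to0$, for fixed $a>0$. By l'Hôpital's rule,
$$G(au)/G(u)\to a\qquad(u\to0).\tag{3}$$

### S1.1 Proof of Proposition 2.1

Clearly $D_i\le\phi_K$. If $\phi_K=1$, some summand in (1) is positive, and its index is rejected. This proves part 1.

For part 2, use induction on $m=|\mathcal I|$ over sets $\mathcal I\ni i$. If all smaller tests containing $i$ reject, the $i$th summand of $s_m(\mathbf p_{\mathcal I})$ is at least $w(p_i)e^{S_{m-1}(\mathbf p_{-i})}>t_m$. The remaining claims follow from $S_{m-1}\ge0$.

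For part 3, let $\mathcal I$ consist of $i$ and the indices of the $m-1$ largest other entries. Each of the $m$ summands is at most $\prod_{j\in\mathcal I}h(p_j)$. If those other entries exceed $\alpha$, only the $i$th summand can be nonzero. ∎

### S1.2 Four lemmas

In Lemmas S1–S3, the entries of $\mathbf p_{-i}$ are independent with distribution $F$, which is either uniform or as in §2.1. An *exceptional event* is an event determined by $\mathbf p_{-i}$. The constants and error terms in these three lemmas depend on neither $\alpha$ nor the thresholds.

**Lemma S1.** *Fix $x\in(0,1)$ and $\eta>0$. For large $K$, outside an exceptional event of probability at most $e^{-bK}$,*
$$S_{m-1}(\mathbf p_{-i})\le(\psi_F(x)+\eta)m\quad\text{for all }1\le m\le xK,$$
$$S_{m-1}(\mathbf p_{-i})\ge(\psi_F(x)-\eta)m\quad\text{for all }xK\le m\le K.$$

*Proof.* Let $\Lambda(y)=\ell(F^{-1}(1-y))$, and let $\hat Y$ be the empirical quantile function of the uniform variables $1-F(p_j)$, $j\ne i$. For $m\ge2$, the ratio $S_{m-1}/(m-1)$ is the average of the nondecreasing function $\Lambda\circ\hat Y$ over $(0,(m-1)/(K-1)]$.

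By DKW, $\sup_y|\hat Y(y)-y|\le\zeta$ except with probability at most $2e^{-2(K-1)\zeta^2}$. On this event, for small $\zeta$ and large $K$, the average is at most $x^{-1}\int_0^x\Lambda(y+\zeta)\,dy$ when $m\le xK$. It is at least $(x-\zeta)^{-1}\int_0^{x-2\zeta}\Lambda(y)\,dy$ when $m\ge xK$. Both bounds tend to $\psi_F(x)$ as $\zeta\to0$, and $(m-1)/m\to1$ in the second range. ∎

**Lemma S2.** *Fix $x\in(0,1)$ and $\gamma>\psi_F(x)$. Suppose $n$ is large, $t_n\ge e^{\gamma n}$ and $K\ge n/x$. Outside an exceptional event of probability at most $e^{-bK}$, $D_i=1$ implies $p_i\le e^{-bn^2}$. In the uniform case it follows that*
$$Q_K\le e^{-bn}\qquad\text{for }n/x\le K\le e^n.\tag{4}$$

*Proof.* Take $\eta=(\gamma-\psi_F(x))/3$. By Lemma S1 and Proposition 2.1(3), rejection requires $\ell(p_i)\ge2\eta n-\log n$. For large $n$ this forces $\mu z(p_i)\ge\eta n$. Now use $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$. A union bound gives $Q_K\le K(e^{-bK}+e^{-bn^2})$, and hence (4). ∎

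**Lemma S3.** *Let $K\to\infty$, with $r\le(\log K)^3$ and $\log T_r\le(\log K)^4$. Outside an exceptional event of probability at most $e^{-b\sqrt K}$, $D_i=1$ implies $p_i\le(1+o(1))c_r$.*

*Proof.* The density of $F$ is bounded away from zero. By the binomial bound, at least $r$ entries of $\mathbf p_{-i}$ exceed $1-K^{-1/2}$, except with probability at most $e^{-b\sqrt K}$. For large $K$ these entries exceed $\alpha$ and have $z$-values below $-\frac12\sqrt{\log K}$. Since $\ell\le w$, for every $m\le r$,
$$S_{m-1}(\mathbf p_{-i})\le\eta_K:=\rho(\log K)^3e^{-\mu\sqrt{\log K}/2}.$$
By Proposition 2.1(3), rejection requires $w(p_i)>T_re^{-\eta_K}$, that is, $z(p_i)>z(c_r)-\eta_K/\mu$. We have $0\le z(c_r)=O((\log K)^4)$, so the hazard bound gives
$$p_i\le c_r\exp\{(1+z(c_r))\eta_K/\mu\}=(1+o(1))c_r.\qquad∎$$

Call an active layer $N\ge2$ an *onset* if the preceding active layer $r$ satisfies $r\le(\log N)^3$. The next lemma shows that each large onset produces another.

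**Lemma S4.** *Let $N\to\infty$ through onsets, with preceding active layers $r$. Assume either that $\alpha$ and a calibrated threshold sequence are fixed, or that the thresholds are exact and $\alpha$ varies subject to $\log(1/\alpha)\le(\log N)^3$. Fix $\epsilon>0$ and $\gamma\in(0,\delta)$. Then:*

1. *$Nc_r\sim\lambda$.*
2. *Eventually some $n\in[N,(1+\epsilon)N]$ has $t_n\ge e^{\gamma n}$.*
3. *$Q_K=o(\alpha)$ uniformly on $[(1+\epsilon)N,e^N]$. Eventually no layer in this interval is active, and the next onset is the first active layer beyond $e^N$.*

*Proof.* The score $s_k$ has no atoms in $(0,\infty)$. Indeed, wherever it is positive it equals one of finitely many functions, each strictly decreasing in $p_1$. Thus exact thresholds have $Q_k=\alpha$ at every active layer, and are calibrated.

In both cases of the lemma, therefore, $Q_N\sim\alpha$ and $\sup_{k\ge N-1}Q_k\le(1+o(1))\alpha$. Also, $Q_m/\alpha$ is bounded away from zero over all active $m$, because every $Q_m$ is positive by (2). Markov's inequality gives $t_mQ_m\le\mathbb E_0s_m\le m(1+\rho)^m$. Hence
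$$\log T_r\le O\big(r+\log(1/\alpha)\big)\le(\log N)^4.$$

*Part 1.* Since $c_{N-1}=c_r$, inequality (2) gives $(N-1)c_r\le(1+o(1))\lambda$. Conversely, Lemma S3 gives
$$Q_N\le1-\{1-(1+o(1))c_r\}^N+Ne^{-b\sqrt N}.$$
The last term is $o(\alpha)$, so $Nc_r\ge(1-o(1))\lambda$. Here we used $-\log\{1-(1+o(1))\alpha\}\sim\lambda$, which holds uniformly in $\alpha\le1/2$.

*Part 2.* Decrease $\epsilon$ so that $x=1/(1+\epsilon)$ satisfies $\psi_0(x)>\gamma$, and put $K=\lfloor(1+\epsilon)N\rfloor$. Suppose that, along a subsequence, $t_m<e^{\gamma m}$ for all $m\in[N,K]$.

By Lemma S1, under $\mathbb P_0$ we have $S_{m-1}(\mathbf p_{-i})\ge\gamma m$ for all these $m$ and all $i$, except with probability at most $Ke^{-bK}=o(\alpha)$. Since $c_r\to0$, eventually $T_r\ge1$. Outside the excluded event, Proposition 2.1(2) then rejects every $p_i<c_r$. Thus $Q_K\ge1-(1-c_r)^K-o(\alpha)$. This forces $Kc_r\le(1+o(1))\lambda$, contradicting part 1.

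*Part 3.* Put $x=(1+\epsilon)^{-1/2}$ and choose $\gamma'\in(\psi_0(x),\delta)$. Part 2 supplies $n\in[N,N/x]$ with $t_n\ge e^{\gamma'n}$. By (4), $Q_K\le e^{-bN}=o(\alpha)$ on the stated interval, so its layers are inactive.

There are infinitely many active layers. The first one beyond $e^N$ has a predecessor below $(1+\epsilon)N$, so it is an onset. An active layer in $(N,(1+\epsilon)N)$ has a predecessor at least $N$, so it is not an onset. ∎

### S1.3 Proof of Proposition 2.2

We first show that for every $C>0$ there is $\gamma>0$ such that, for large $k$ and any $t_2,\dots,t_{k-1}$,
$$\mathbb P_0(0<s_k\le e^{\gamma k})\le e^{-Ck}.\tag{5}$$
A positive score is at least $t_1\exp\{\sum_{j\ne i}\ell(p_j)\}$ for some $i$. For large $k$, the event in (5) therefore implies $\sum_{j\ne i}\ell(p_j)\le2\gamma k$ for some $i$. By Markov's inequality, its probability is at most
$$ke^{2k}\Big(\int_0^1e^{-\ell(u)/\gamma}\,du\Big)^{k-1}.$$
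The integral tends to zero as $\gamma\to0$, which proves (5).

**Part 1.** Apply DKW conditionally on the earlier layers, with $\zeta=\sqrt{(\log k)/B_k}\to0$. By the Borel–Cantelli lemma, the empirical distribution function of the scores is almost surely uniformly within $o(1)$ of the true one.

At most $\alpha B_k$ simulated scores exceed $t_k$, and at least $\alpha B_k-1$ are greater than or equal to it. Hence $Q_k\le\alpha+o(1)$ and $\mathbb P_0(s_k\ge t_k)\ge\alpha-o(1)$. The two probabilities coincide when $t_k>0$, so the thresholds are calibrated.

Choose $C$ with $\sum_kB_ke^{-Ck}<\infty$. By (5), almost surely every positive simulated score at every sufficiently large layer exceeds $e^{\gamma k}$. An active threshold is such a score, and infinitely many layers are active. Regularity follows.

**Part 2.** Let $\alpha\to0$. Layer 2 is active because $q_2=2\alpha-\alpha^2>\alpha$. Therefore
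$$\alpha=2\,\mathbb P_0\{p_1<\alpha,\ w(p_1)h(p_2)>t_2\}+O(\alpha^2).$$
Conditionally on $p_1<\alpha$, the excess $z(p_1)-z(\alpha)$ tends to zero in probability, so $w(p_1)/t_1\to1$. The variable $h(p_2)$ has the unique median $h(1/2)$. It follows that
$$t_2/t_1\to h(1/2).\tag{6}$$

Suppose $p_j>0.55$ and $\phi_2(p_i,p_j)=1$. Then $w(p_i)>t_2/h(0.55)$. By (6), for small $\alpha$ this implies $z(p_i)>z(\alpha)+\eta$, where $\eta>0$ depends only on the design. Thus $p_i\le\alpha e^{-\eta z(\alpha)}$.

For $k\ge3$, a positive score requires some $p_i<\alpha$ to pass all its pairwise tests. Since $k(0.55)^{k-1}\le0.91$, for small $\alpha$ we obtain
$$q_k\le k\alpha\{0.55^{k-1}+e^{-\eta z(\alpha)}\}<\alpha\qquad\text{for }3\le k\le e^{\eta z(\alpha)/2}.\tag{7}$$
These layers are inactive, so the first active layer $N>2$ has $\log N\ge\eta z(\alpha)/2$. As $\log(1/\alpha)\sim z(\alpha)^2/2$, for small $\alpha$ this layer is an onset satisfying $\log(1/\alpha)\le(\log N)^3$.

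Lemma S4 allows $\alpha$ to vary. It therefore yields $N_0$, depending only on the design, with the following property. Every onset $N\ge N_0$ with $\log(1/\alpha)\le(\log N)^3$ has some $n\in[N,2N]$ with $t_n\ge e^{\delta n/2}$, and is followed by a larger onset. For small $\alpha$, the onset just constructed exceeds $N_0$. Induction gives infinitely many such $n$.

**Part 3.** For exact thresholds, $(q_k-\alpha)_+=\mathbb P_0(0<s_k\le t_k)$. If they are not regular, then for each $\gamma>0$ we eventually have $t_k\le e^{\gamma k}$. Now apply (5). ∎

### S1.4 Proof of Theorem 3.1

By regularity, there is $\gamma>0$ with $t_n\ge e^{\gamma n}$ infinitely often. Choose $x\in(0,1)$ with $\psi_0(x)<\gamma$. For each large such $n$, (4) and calibration show that $[n/x,e^n]$ contains no active layer. The next active layer is then an onset. Hence there are infinitely many onsets. List them as $n_1<n_2<\cdots$, and let $r_j$ be the active layer preceding $n_{j+1}$.

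Lemma S4 gives $r_j/n_j\to1$, $c_{r_j}\sim\lambda/n_{j+1}$ and $\log T_{r_j}\ge(\delta-o(1))n_j$. Since $s_k\le k\prod_jh(p_j)$, the law of large numbers gives
$$\mathbb P_0\big(s_k>e^{(\delta+\eta)k}\big)\to0\qquad\text{for every }\eta>0.\tag{8}$$
Calibration therefore implies
$$t_k\le e^{(\delta+o(1))k},\tag{9}$$
so $\log T_{r_j}\sim\delta n_j$. Consequently $z(c_{r_j})\sim\delta n_j/\mu$, and
$$\log n_{j+1}\sim\log(1/c_{r_j})\sim\tfrac12z(c_{r_j})^2\sim\frac{\delta^2n_j^2}{2\mu^2}.$$

It remains to estimate $Q_K$. For $(1+\epsilon)n_j\le K\le e^{n_j}$, Lemma S4(3) gives $Q_K\to0$, and $K/n_{j+1}\to0$ as well. For $e^{n_j}\le K<n_{j+1}$, inequality (2) and Lemma S3 with $r=r_j$ give $Q_K=1-\exp(-Kc_{r_j})+o(1)$. ∎

### S1.5 Proof of Theorem 3.2

**Part 1.** Put $x=x^*/\sqrt{1+\epsilon}$ and choose $\gamma\in(\psi_F(x),\delta)$. Lemma S4 gives $n\in[n_j,\sqrt{1+\epsilon}\,n_j]$ with $t_n\ge e^{\gamma n}$. Every $K$ in the stated range satisfies $K\ge n/x$, so Lemma S2 yields
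$$\mathrm{TPR}_K\le e^{-bK}+G(e^{-bn_j^2}).$$
The Cauchy–Schwarz inequality gives $G(u)\le e^{\mu'^2/2}\sqrt u$, and the claim follows.

**Part 2.** For $K\ge e^{n_j}$, Lemma S3 gives $\mathrm{TPR}_K\le G((1+o(1))c_{r_j})+e^{-b\sqrt K}$. The last term is negligible, since $G(c_{r_j})\ge c_{r_j}=e^{-O(n_j^2)}$. By concavity of $G$,
$$\mathrm{TPR}_K\le(1+o(1))G(\lambda/n_{j+1})\qquad\text{uniformly for }K\ge e^{n_j}.\tag{10}$$

For the lower bound, choose $x\in(x^*,1)$ with $x\le x^*/(1-\epsilon)$. Then $n_{j+1}\ge xK$ and $\psi_F(x)>\delta$. By Lemma S1 and (9), with probability tending to one, $e^{S_{m-1}(\mathbf p_{-1})}>t_m$ for all $m$ with $n_{j+1}\le m\le K$. This event is independent of $p_1$. On it, $p_1<c_{r_j}$ gives $w(p_1)>T_{r_j}\ge1$, so $D_1=1$ by Proposition 2.1(2). Hence $\mathrm{TPR}_K\ge(1-o(1))G(c_{r_j})$.

**Part 3.** By part 2 and (3), $R_K\to\lambda u/\alpha$ when $K/n_{j+1}\to u\in(0,1/x^*)$. Every point of the stated closed interval is therefore a limit point.

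Divide the large integers into periods $(1+\epsilon)n_j/x^*\le K<(1+\epsilon)n_{j+1}/x^*$. On the part of period $j$ where $K\le e^{n_j}$, part 1 and $G(\alpha/K)\ge\alpha/K$ give $R_K\to0$ uniformly. On the rest, (10) bounds $R_K$ by
$$(1+o(1))\,\frac{G(\lambda/n_{j+1})}{G(\alpha/K)}.$$
This ratio increases with $K$, and tends to $\lambda u/\alpha$ at $K=un_{j+1}$. Thus $\limsup R_K\le(1+\epsilon)\lambda/(\alpha x^*)$ for every $\epsilon$, which identifies the set of limit points.

The same bound shows that, in all late periods, $R_K\ge\epsilon$ requires $K\ge\epsilon\alpha n_{j+1}/(2\lambda)$. Each period therefore contributes $O(1)$ to the sum of $1/K$. Only $O(\log^*M)$ periods begin below $M$. ∎

### S1.6 Proof of Proposition 3.3

Here $w=g_\mu$ and $z(\alpha/K_i)=\mu-\Phi^{-1}(\beta_i)+o(1)$. Hence $\log K_i\sim\mu^2/2$ and $K_2/K_1\to\infty$. Set
$$r=\lceil e^{\mu^2/4}\rceil,\qquad M=\lfloor K_2/5\rfloor,\qquad u_0=\bar\Phi(\mu/2)=e^{-(1+o(1))\mu^2/8}.$$
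For large $\mu$ we have $5r\le K_1\le M$ and $ru_0\ge e^{\mu^2/9}$. Also $h\ge2$ on $(0,u_0]$.

With probability tending to one, the simulation has two properties. First, $Q_M\le3/4$, by DKW. Second, every vector drawn at every layer $n\in[r,M]$ has at least $nu_0/2$ entries below $u_0$; the failure probability is at most $BMe^{-ru_0/8}\to0$. Fix such a simulation.

In a data set of size $K_i$, with probability tending to one at least $K_i/5$ entries of $\mathbf p_{-1}$ exceed $1/2$. Each has $\ell\le e^{-\mu^2/2}$. We work on this event and distinguish two cases.

*Some layer $n\in[r,M]$ is active.* Its threshold is a positive simulated score, so
$$t_n\ge w(\alpha)\,2^{nu_0/2-1}\ge e^{nu_0/3},$$
using $w(\alpha)\ge e^{-\mu^2/2}$. By Proposition 2.1(3), rejection in the family of size $K_2$ requires
$$\ell(p_1)\ge nu_0/3-\log n-ne^{-\mu^2/2}\ge e^{\mu^2/9}/4.$$
Under the alternative, $\ell(p_1)=O_P(\mu^2)$. Thus $\mathrm{TPR}_{K_2}=o(1)$.

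*No layer in $[r,M]$ is active.* Then $c_r=c_M\le2/M$, by (2) and $Q_M\le3/4$. By Proposition 2.1(3), rejection in the family of size $K_1$ requires $w(p_1)>T_r\exp(-re^{-\mu^2/2})$. Hence
$$z(p_1)\ge z(2/M)-o(1)=z(\alpha/K_2)-o(1),$$
and $\mathrm{TPR}_{K_1}\le\beta_2+o(1)$.

In both cases the error terms are uniform over simulations with the two properties. ∎

### S1.7 Proof of Proposition 3.4

By (7), layers $3,\dots,K$ are inactive for small $\alpha$. Induction in (1) then gives $D_1=\phi_1(p_1)\prod_{j\ge2}\phi_2(p_1,p_j)$.

Condition on $p_1<\alpha$. Under the alternative, as under the null, $w(p_1)/t_1\to1$ in probability. The other $p$-values all exceed $\alpha$ with probability tending to one. By (6), the conditional probability of rejection tends to
$$\mathbb P\{h(p_j)>h(1/2)\text{ for all }j\ge2\}=F(1/2)^{K-1}.$$
Therefore $\mathrm{TPR}_K\sim G(\alpha)F(1/2)^{K-1}$, and (3) completes the proof. ∎

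### S1.8 Proof of Theorem 4.1

**Part 1.** By induction, the local tests are symmetric and monotone. They have level $\alpha$ by construction, so their closure controls the FWER. If Hommel's procedure rejects hypothesis $i$, it does so in every subfamily containing $i$. Thus $\chi_{|\mathcal I|}(\mathbf p_{\mathcal I})=1$ for all $\mathcal I\ni i$, and anchored BU rejects it too.

For the computation, sort $\mathbf p$ increasingly. Symmetry and monotonicity turn (1) into the following form of KHR's recursion:
$$s_k(\mathbf p)=w(p_1)\prod_{j\ge2}h(p_j)\prod_{m<k}\phi_m(p_1,p_{k-m+2},\dots,p_k)+h(p_1)\,\phi_{k-1}(\mathbf p_{-1})\,s_{k-1}(\mathbf p_{-1}).$$
This recursion and the final decisions involve only the $O(K^2)$ vectors made of the $m-1$ largest $p$-values and one smaller value $p_i$. On such a vector, $\chi_m$ is the product of the Simes decisions on the corresponding vectors of sizes $m'\le m$. Each Simes test rejects when $p_i\le\alpha/m'$, or when a condition on the $m'-1$ largest values holds. These conditions can all be checked in $O(K^2)$ operations. Storing the running products leaves constant work per vector.

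**Part 2.** We first derive a one-sided version, with an exponential error bound, of the limit found by Goeman et al. (2019). Fix $0<x<x_H$ and put $m=\lfloor xK\rfloor$. We claim that, outside an exceptional event of probability at most $e^{-bK}$,
$$\text{Hommel's procedure rejects hypothesis }i\text{ only if }p_i\le\alpha/m.\tag{11}$$

Suppose it rejects with $p_i>\alpha/m$. The Simes test then rejects the set made of $p_i$ and the $m-1$ largest other entries. So for some $l\le m$, at least $\max(l-1,1)$ of those other entries are at most $u=l\alpha/m$. At most $m-l\le xK(1-u/\alpha)$ entries of $\mathbf p_{-i}$ can then exceed $u$. But $1-F(u)-x(1-u/\alpha)$ is continuous and positive on $[0,\alpha]$, so DKW proves (11).

By (3) and (11),
$$\limsup_K\frac{\mathrm{TPR}_K^{\rm Hommel}}{G(\alpha/K)}\le\frac1{x_H}.$$
For uniform $F$ we have $x_H=1$, so (11) also gives
$$\limsup_k\mathbb P_0(\chi_k=1)\le1-e^{-\alpha}<\alpha.$$
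The anchored scores satisfy (8), and hence their thresholds satisfy (9).

Now fix $x\in(x^*,1)$ and suppose $p_1\le\alpha/(xK)$. The anchor rejects every set containing index 1 of size at most $xK$. By Lemma S1 and (9), with probability tending to one and independently of $p_1$, we have $e^{S_{m-1}(\mathbf p_{-1})}>t_m$ for all $xK\le m\le K$. Since $w(p_1)\ge1$ for large $K$, the induction in §S1.1 shows that all larger sets containing index 1 are rejected as well. Thus
$$\mathrm{TPR}_K^{\rm anchored}\ge(1-o(1))\,G\big(\alpha/(xK)\big).$$
Apply (3) and let $x\downarrow x^*$.

**Part 3.** It suffices to show $\psi_F(x_H)>\delta$. The density of $F$ is $(1-\pi)h$. The ratio defining $x_H$ equals one at zero, has derivative $-\infty$ there, and tends to infinity at $\alpha$. It therefore has a minimizer $u\in(0,\alpha)$, at which
$$1-F(u)=x_H(1-u/\alpha),\qquad (1-\pi)h(u)=x_H/\alpha.$$
Moreover $1-\pi\le x_H<1$, so $w(u)\ge1/\alpha-1\ge3\ge\rho$. Hence $g_\mu(u)\ge1$, that is, $z(u)\ge\mu/2$.

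Put $f=(1-\pi)h/x_H$ and $a=F^{-1}(1-x_H)$. Then $a<u$, $\int_a^1f=1$, $\int_a^uf=u/\alpha$, and $f\ge f(u)=1/\alpha$ on $(0,u]$. Since $\log f-\ell$ is constant,
$$\psi_F(x_H)-\delta=\int_a^1(f-1)\log f-\int_0^a\log f.$$
The first integrand is nonnegative, and on $(a,u)$ it is at least $(1-\alpha)f\log(1/\alpha)$. The first integral is therefore at least $(1/\alpha-1)\,u\log(1/\alpha)$.

As a function of $z$, $\log f$ has derivative at most $\mu$. The bound on the normal mean excess gives
$$\int_0^a\log f\le\int_0^u\log f\le u\log(1/\alpha)+\frac{\mu u}{z(u)}\le u\log(1/\alpha)+2u.$$
Combining the two estimates,
$$\psi_F(x_H)-\delta\ge u\{(1/\alpha-2)\log(1/\alpha)-2\}\ge u(2\log4-2)>0.\qquad∎$$
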